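# Compiling Pairwise Label Interactions: Coset-Width Determines Circuit Size up to a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a non-conformity loss contains pairwise label interactions, its confidence sets can be enumerated by compiling the interactions, once, into a weighted decomposable circuit. Small circuits are known for some sparse and some dense interaction matrices. In this paper, we determine the size of the smallest circuit, up to a polynomial, for every real interaction matrix on $n$ labels. We introduce a parameter $\omega$, the coset-width, and prove that this size is $2^{\Theta(\omega+\log n)}$. The lower bound is unconditional. It allows arbitrary auxiliary variables and applies to all $(\min,+)$ circuits. The upper bound is reached by a functional, deterministic and structured encoding. Hence, whenever a small circuit can minimize a pairwise loss, a small circuit can also compute its partition function. Finally, we recover treewidth and clique-width as special regimes of the parameter, and show that structured circuits no longer suffice for interactions of order three.

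## 1 INTRODUCTION

A multi-label conformal predictor returns all the labelsets whose loss lies below a calibrated threshold. Labels are rarely independent, so it is natural to add to the loss a term $\sum_{i<j}\mu_{ij}y_iy_j$ that penalizes unlikely pairs [Najjar et al., 2026]. The loss is then the energy of an Ising model. Its couplings $\mu$ are fixed after training, while its unary costs change with every input.

Ledaguenel et al. [2026] exploit this asymmetry with **weighted functional encodings**. The interaction term is compiled offline into a decomposable circuit with weighted auxiliary variables. Every confidence set can then be enumerated with a delay polynomial in the size of the circuit. They design one encoding for sparse matrices and another for dense ones. This leaves open the question that decides the scope of the approach: which matrices have a small encoding of any kind?

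We answer this question for every real matrix. Informally, the cost of splitting the labels into two sides is the number of bits that must be revealed, through linear forms on each side, before the sides stop interacting. The **coset-width** $\omega(\mu)$ is the branch-width of this cost. We prove that the size $s(\mu)$ of the smallest encoding satisfies

$$\log s(\mu)=\Theta(\omega(\mu)+\log n),$$

with absolute constants. The lower bound holds for a class much wider than functional encodings, which includes all $(\min,+)$ circuits, the standard model of pure dynamic programming. The upper bound holds for a much narrower class, which also supports counting. All these classes are therefore polynomially equivalent on each pairwise model.

The result concerns circuits and does not rule out other algorithms, such as minimum cuts for submodular losses. We also leave open whether a near-optimal circuit can be found in time polynomial in its size.

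**Outline** Section 2 discusses earlier results and Section 3 sets the notation. Section 4 defines coset-width and states the main theorem. The lower and upper bounds are proved in Sections 5 and 6. Section 7 evaluates the parameter on sparse and dense interactions, and Section 8 lists open questions.

## 2 RELATED WORKS

Encodings with one auxiliary variable per interaction are used by Capelli et al. [2023] and Ledaguenel et al. [2026]. They are small under bounded treewidth [Darwiche, 2001]. On dense graphs, dynamic programming is efficient under bounded clique-width [Kotek, 2012] or rank-width [Oum et al., 2014, de Colnet et al., 2026]. These are sufficient conditions.

Chandrasekaran et al. [2008] show, under complexity assumptions, that bounded treewidth is necessary for inference. Their potentials are chosen adversarially, so the result does not apply to a given matrix.

Closest to our work are unconditional bounds that hold instance by instance. Amarilli et al. [2020] prove such bounds for decomposable circuits of monotone CNFs with bounded degree and arity. Korhonen [2021] proves that tropical circuits for maximum weight independent set have size $2^{\Omega(w/d)}$ on every graph of treewidth $w$ and maximum degree $d$. He obtains a characterization up to polynomials on bounded-degree and minor-free graphs. Both works treat hard constraints, and their characterizations require sparsity. We treat finite couplings with no restriction on the matrix, a setting in which neither treewidth nor rank-width gives the answer.

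We borrow several tools. Covering a function by one rectangle per gate goes back to Jerrum and Snir [1982] and, in knowledge compilation, to Bova et al. [2016]. Uncrossing is standard for submodular functions. Pruning partial solutions by linear algebra is due to Bodlaender et al. [2015].

## 3 PRELIMINARIES

Let $n\geqslant2$ and $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, we write $\bar A$ for its complement, and we view $\mathbb R^A$ and $\{0,1\}^A$ as sets of vectors of $\mathbb R^n$ that vanish outside $A$. Instances on disjoint sets of labels are thus combined by addition. Entropies and $\log$ are in base 2.

### 3.1 PAIRWISE LOSSES

An **interaction matrix** is a symmetric matrix $\mu\in\mathbb R^{n\times n}$ with zero diagonal. We write $\langle u,v\rangle=u^\top\mu v$ and $q(u)=\sum_{i<j}\mu_{ij}u_iu_j$, so that
$$q(u+v)=q(u)+q(v)+\langle u,v\rangle. \tag{1}$$
Given scores $a$ and a labelset $y\in\{0,1\}^n$, the loss is $\ell_\mu(a,y)=\sum_i f(a_i,y_i)+q(y)$.

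The problem $\mathtt{Enum}(\ell_\mu)$ asks for all labelsets of loss at most a given threshold. The problem $\mathtt{Min}(\ell_\mu)$ asks for the least loss of an extension of a partial instance. Flashlight search solves the first with $\mathcal O(n)$ calls to the second between two outputs [Ledaguenel et al., 2026, Proposition 1].

### 3.2 WEIGHTED ENCODINGS

We consider boolean circuits built from literals, constants, $\wedge$ and $\vee$ [Darwiche and Marquis, 2002]. Their size is their number of edges. A circuit is in **sDNNF** if the children of each $\wedge$-node have disjoint sets of variables and the children of each $\vee$-node have equal sets of variables. It is in **sd-DNNF** if, in addition, the children of each $\vee$-node are pairwise inconsistent.

A **vtree** on a set is a rooted binary tree whose leaves are the elements of that set. A circuit is **structured** if its $\wedge$-nodes are binary and each one splits its variables according to some node of a single vtree [Pipatsrisawat and Darwiche, 2008].

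**Definition 1** (Weighted encoding)**.** *A weighted encoding of $\mu$ is an sDNNF $\kappa$, mentioning all the labels $\mathbf Y$ and any set $\mathbf Z$ of auxiliary variables, together with real weights $\nu$ on literals, such that*
$$q(y)=\min\{\nu(y,z)\mid (y,z)\models\kappa\}\quad\text{for all }y\in\{0,1\}^n.$$
*Here $\nu(y,z)$ is the total weight of the true literals. The encoding is **functional** if each $y$ extends to exactly one model. We write $s(\mu)$ for the least size of a weighted encoding.*

Note that $s(\mu)\geqslant n$. The sDNNF encodings of Ledaguenel et al. [2026] are the functional ones whose weights are carried by $\mathbf Z$.

### 3.3 COSETS OF THE HYPERCUBE

Let $\xi$ be uniform on $\{0,1\}^n$ and let $\xi_A$ be its restriction to $A$. For a subspace $U\subseteq\mathbb R^A$, consider the random coset $\xi_A+U$. We write $H_A(U)$ for its entropy, $N_A(U)$ for its number of values, and $\rho_A(U)$ for the probability of its most likely value.

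**Lemma 1.** *We have $\log\frac1{\rho_A(U)}\leqslant H_A(U)\leqslant\log N_A(U)\leqslant20\log\frac1{\rho_A(U)}$.*

The first two inequalities hold for any random variable with finitely many values. The third compares the number of subset sums with their concentration, a question raised by Nederlof et al. [2021]. Jain et al. [2021] conjectured a linear relation and proved $\log N=\mathcal O(\sqrt{n\log(1/\rho)})$, which is too weak for our purpose. Lemma 1 is only a tool here, and Appendix A proves it to keep the paper self-contained.

## 4 COSET-WIDTH

**Definition 2** (Separator)**.** *Let $A,B\subseteq[n]$ be disjoint. A separator of $(A,B)$ is a pair of subspaces $U\subseteq\mathbb R^A$ and $V\subseteq\mathbb R^B$ such that $\langle u,v\rangle=0$ for all $u\in U$ and $v\in V$. Its cost is $H_A(U)+H_B(V)$. We write $c(A,B)$ for the least cost of a separator.*

The minimum exists because costs take finitely many values. By Equation 1, once the cosets $x+U$ and $y+V$ are fixed, $q(x+y)$ is a function of $x$ plus a function of $y$.

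**Definition 3** (Coset-width)**.** *For a node $v$ of a vtree $T$ on $[n]$, let $A_v$ be the set of leaves below $v$ and let $B_v=\bar A_v$. We define*
$$\omega(\mu,T)=\max_v c(A_v,B_v),\qquad \omega(\mu)=\min_T\omega(\mu,T).$$

**Example 1.** Let $\mu_{ij}=b_id_j+b_jd_i$ for $i\neq j$, where $b$ is an integer vector and $d$ is any real vector. The kernels of $x\mapsto b\cdot x$ on the two sides form a separator, so $\omega(\mu)\leqslant2\log(\|b\|_1+1)$.

Now let $b_i=d_i=2^i$. In any separator, the form $b\cdot x$ must vanish on $U$ or on $V$. This form is injective on the hypercube, so $c(A,\bar A)\geqslant\min(|A|,|\bar A|)$ and $\omega(\mu)\geqslant n/3$. Yet every cut of this matrix has rank at most one.

**Theorem 2.** *For every interaction matrix $\mu$,*
$$\tfrac13\,2^{\omega(\mu)/82}\;\leqslant\; s(\mu)\;\leqslant\;\mathcal O\big(n\,2^{120\,\omega(\mu)}\big).$$
*The upper bound is achieved by a functional encoding in structured sd-DNNF.*

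The two bounds are Propositions 6 and 9. Both rely on the following property.

**Lemma 3** (Uncrossing)**.** *Let $(U,V)$ and $(U',V')$ be separators of $(A,B)$ and $(A',B')$. Then $(U\cap U',V+V')$ is a separator of $(A\cap A',B\cup B')$, and $(U+U',V\cap V')$ is a separator of $(A\cup A',B\cap B')$. The sum of their costs is at most the sum of the two original costs.*

*Proof.* Orthogonality follows from bilinearity. For a subspace $W\subseteq\mathbb R^n$, let $\eta(W)=n-H(\xi+W)$. The pair of cosets $(\xi+W,\xi+W')$ carries the same information as $\xi+(W\cap W')$, and each of the two determines $\xi+W+W'$. Submodularity of entropy gives
$$\eta(W\cap W')+\eta(W+W')\geqslant\eta(W)+\eta(W').$$
If $U\subseteq\mathbb R^A$, then $H(\xi+U)=H_A(U)+|\bar A|$. The cost of $(U,V)$ is therefore $|A|+|B|-\eta(U)-\eta(V)$, and the claim follows. □

## 5 LOWER BOUND

In a general encoding, a gate need not compute the interaction exactly. It gives an upper bound, which is tight on some labelsets, and these need not form a rectangle. We first show that they are nevertheless rare.

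### 5.1 TIGHT SETS

**Lemma 4.** *Let $A,B$ be disjoint and let $D$ be a uniformly random subset of $B$. Then $\mathbb E\big[2^{-c(A,D)/20}\big]\leqslant2^{-c(A,B)/41}$.*

*Proof.* The function $D\mapsto c(A,D)$ vanishes at $\varnothing$, and it is submodular by Lemma 3 with $A'=A$.

Adding an element to $D$ increases it by at most 1, since the same separator can be kept. The function is also monotone. Indeed, if $D\subseteq D'$ and $(U,V)$ separates $(A,D')$, then $(U,V\cap\mathbb R^D)$ separates $(A,D)$, and
$$H_D(V\cap\mathbb R^D)=H(\xi_{D'}+V\mid\xi_{D'\setminus D})\leqslant H_{D'}(V).$$

Order $B$, and let $m_j\in[0,1]$ be the increase caused by adding $j$ to the set of its predecessors. Then $\sum_jm_j=c(A,B)$, and submodularity gives $c(A,D)\geqslant\sum_{j\in D}m_j$. The expectation is thus at most $\prod_j\frac12(1+2^{-m_j/20})$. Finally, for $m\in[0,1]$, the inequality $\cosh u\leqslant e^{u^2/2}$ gives
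$$\tfrac12(1+2^{-m/20})=2^{-m/40}\cosh\tfrac{m\ln2}{40}\leqslant2^{-m/40+m/3200}\leqslant2^{-m/41}.\qquad□$$

**Proposition 5.** *Let $A,B$ be disjoint. Let $\varphi$ and $\psi$ be functions from $\{0,1\}^A$ and $\{0,1\}^B$ to $\mathbb R\cup\{+\infty\}$ such that*
$$\sigma(x,y):=\varphi(x)+\psi(y)-\langle x,y\rangle\geqslant0\quad\text{for all }x,y.$$
*Then $\sigma$ vanishes on at most a fraction $2^{-c(A,B)/82}$ of the pairs $(x,y)$.*

*Proof.* Let $\delta$ be this fraction. Draw $x\in\{0,1\}^A$ and $y,y'\in\{0,1\}^B$ uniformly and independently. By Cauchy–Schwarz, the event $\sigma(x,y)=\sigma(x,y')=0$ has probability at least $\delta^2$.

We condition on the integer vector $t=y+y'$. The set $D=\{j\mid t_j=1\}$ is a uniformly random subset of $B$. Given $t$, the vector $y$ is uniform on a translate $Q_t$ of $\{0,1\}^D$. On $\{0,1\}^A\times Q_t$ we have
$$\sigma(x,y)+\sigma(x,t-y)=\big[2\varphi(x)-\langle x,t\rangle\big]+\big[\psi(y)+\psi(t-y)\big].$$
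This quantity is non-negative, and it is a function of $x$ plus a function of $y$. Its zero set is therefore either empty or the product $R\times S$ of the sets on which the two brackets are minimal.

On $R\times S$ we have $\langle x,y\rangle=\varphi(x)+\psi(y)$. Hence $\langle x_1-x_2,y_1-y_2\rangle=0$ for all $x_1,x_2\in R$ and $y_1,y_2\in S$. The subspaces $U=\mathrm{span}(R-R)$ and $V=\mathrm{span}(S-S)$ thus form a separator of $(A,D)$.

Each of $R$ and $S$ lies in a single coset. By Lemma 1, the conditional probability of our event is at most $\rho_A(U)\rho_D(V)\leqslant2^{-c(A,D)/20}$. Averaging over $t$ with Lemma 4 gives $\delta^2\leqslant2^{-c(A,B)/41}$. □

### 5.2 CERTIFICATES

**Proposition 6.** *Every weighted encoding of $\mu$ has size at least $\frac132^{\omega(\mu)/82}$.*

*Proof.* Take an encoding of size $s$ and split its $\wedge$-nodes so that they have at most two children. The resulting circuit has at most $3s$ nodes.

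A **certificate** at a node $u$ is a tree obtained by unfolding the circuit from $u$, keeping one child of each $\vee$-node and all children of each $\wedge$-node, and never reaching $\bot$. It contains exactly one literal on each variable below $u$, and its weight is the total weight of its literals. The certificates at the root describe exactly the models. A **context** at $u$ is a certificate at the root from which the subtree at one occurrence of $u$ has been removed.

Let $A_u$ be the set of labels below $u$. For $x\in\{0,1\}^{A_u}$, define $\varphi_u(x)$ as the least weight of a certificate at $u$ with labels $x$, minus $q(x)$. For $y\in\{0,1\}^{\bar A_u}$, define $\psi_u(y)$ as the least weight of a context at $u$ with labels $y$, minus $q(y)$. An empty minimum is $+\infty$.

Inserting a certificate into a context gives a model, whose weight is at least $q(x+y)$. By Equation 1,
$$\varphi_u(x)+\psi_u(y)\geqslant\langle x,y\rangle. \tag{2}$$

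Now fix a labelset, and take a root certificate of least weight for it. Equation 2 is an equality for this labelset at every node $u$ of the certificate. Deleting the subtrees without labels and contracting the unary nodes turns the certificate into a vtree on $[n]$. Hence one of its nodes satisfies $c(A_u,\bar A_u)\geqslant\omega(\mu)$.

Every labelset is thus tight at some node with this property. By Proposition 5, each such node accounts for at most a fraction $2^{-\omega(\mu)/82}$ of the labelsets. Therefore $3s\cdot2^{-\omega(\mu)/82}\geqslant1$. □

A **$(\min,+)$ circuit for $\mu$** is built from inputs $h_{i,b}$ (with $i\in[n]$ and $b\in\{0,1\}$), real constants, and binary $\min$ and $+$ gates. It must compute $\min_y\big(\sum_ih_{i,y_i}+q(y)\big)$ for all real $h$. Its size is its number of nodes.

**Corollary 7.** *Every $(\min,+)$ circuit for $\mu$ has size at least $2^{\omega(\mu)/82}$.*

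*Proof.* Remove the nodes that do not feed the output. Define certificates with $\min$ and $+$ in place of $\vee$ and $\wedge$, and let the weight of a certificate be the sum of its constants.

Each root certificate gives an affine function of $h$ that is everywhere at least the output. Adding $\lambda$ to both $h_{i,0}$ and $h_{i,1}$ adds $\lambda$ to the output. Letting $\lambda\to\pm\infty$ shows that every root certificate contains exactly one occurrence of one of these two inputs. Since certificates at a node $u$ are interchangeable in a context, they all read the same set $A_u$ of labels, once each.

Setting $h_{i,y_i}=0$ and the other inputs large shows that the least weight of a root certificate reading $y$ is $q(y)$. These are the only properties used in the proof of Proposition 6. □

## 6 UPPER BOUND

Fix a vtree $T$ and let $K=2^{20\,\omega(\mu,T)}$. By Lemma 1, every least-cost separator $(U,V)$ of a cut $(A_v,B_v)$ satisfies
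$$N_{A_v}(U)\,N_{B_v}(V)\leqslant K. \tag{3}$$

### 6.1 NESTED SEPARATORS

To compute along $T$, we need the separators of different nodes to be compatible. For each node $v$, we choose among the least-cost separators of $(A_v,B_v)$ a pair $(U_v,V_v)$ that minimizes $\dim U_v-\dim V_v$.

**Lemma 8.** *If $v$ has children $1$ and $2$, then $U_1+U_2\subseteq U_v$ and $U_2\subseteq V_1$.*

*Proof.* Let $A_1\subseteq A'$ and let $(U',V')$ be any least-cost separator of $(A',\bar A')$. Lemma 3, applied to $(U_1,V_1)$ and $(U',V')$, produces separators of the same two cuts with no larger total cost. Both therefore have least cost. In particular, $(U_1\cap U',V_1+V')$ is a least-cost separator of $(A_1,B_1)$. The choice of $(U_1,V_1)$ forces $U_1\subseteq U'$ and $V'\subseteq V_1$.

Taking $(U',V')=(U_v,V_v)$ gives $U_1\subseteq U_v$, and likewise $U_2\subseteq U_v$. Taking $A'=B_2$ and $(U',V')=(V_2,U_2)$ gives $U_2\subseteq V_1$. □

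### 6.2 THE CIRCUIT

**Proposition 9.** *The matrix $\mu$ has a functional encoding in structured sd-DNNF of size $\mathcal O(nK^6)$, with weights on auxiliary variables only.*

*Proof.* Pick one representative in $\{0,1\}^{A_v}$ for each coset of $U_v$ that meets this hypercube. Let $I_v$ be the set of representatives, and let $[x]_v$ be the representative of $x$. Define $O_v\subseteq\{0,1\}^{B_v}$ and $[y]^v$ in the same way from $V_v$. Then $|I_v||O_v|\leqslant K$. By Equation 1, whenever $x-x'\in U_v$ and $y-y'\in V_v$,
$$q(x+y)-q(x'+y)=q(x+y')-q(x'+y'). \tag{4}$$

For $\alpha\in I_v$ and $\beta\in O_v$, we build a node $\kappa_v[\alpha,\beta]$ with the following invariant.

> An instance $x\in\{0,1\}^{A_v}$ extends to a model of $\kappa_v[\alpha,\beta]$ if and only if $[x]_v=\alpha$. This model is then unique and has weight $q(x+\beta)-q(\alpha+\beta)$.

Each node $v$ has a set of *transitions*, defined below. Each transition $\theta$ has its own variable $Z_\theta$, whose positive literal carries the weight of $\theta$. All other literals have weight 0. Let $M_\theta$ be the conjunction of $Z_\theta$ and of $\neg Z_{\theta'}$ for all other transitions $\theta'$ of $v$.

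*Leaves.* The transitions are the pairs $\theta=(x,\beta)\in\{0,1\}^{A_v}\times O_v$, with weight $q(x+\beta)-q([x]_v+\beta)$. The node $\kappa_v[\alpha,\beta]$ is the disjunction, over all $x$ with $[x]_v=\alpha$, of $M_{(x,\beta)}$ conjoined with the literal describing $x$. The invariant holds by construction.

*Internal nodes.* Let $v$ have children $1$ and $2$. The transitions are the triples $\theta=(\alpha_1,\alpha_2,\beta)\in I_1\times I_2\times O_v$, with weight $q(\alpha_1+\alpha_2+\beta)-q([\alpha_1+\alpha_2]_v+\beta)$. We set
$$\kappa_v[\alpha,\beta]=\bigvee_{\substack{\alpha_1,\alpha_2\\ [\alpha_1+\alpha_2]_v=\alpha}}M_{(\alpha_1,\alpha_2,\beta)}\wedge\Big(\kappa_1\big[\alpha_1,[\alpha_2+\beta]^1\big]\wedge\kappa_2\big[\alpha_2,[\alpha_1+\beta]^2\big]\Big).$$

Write $x=x_1+x_2$. By induction, only the term with $\alpha_1=[x_1]_1$ and $\alpha_2=[x_2]_2$ can accept $x$, and it does so with a unique model. Since $U_1+U_2\subseteq U_v$, we have $[\alpha_1+\alpha_2]_v=[x]_v$. This term is therefore present exactly when $[x]_v=\alpha$.

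Since $U_2\subseteq V_1$, the vectors $[\alpha_2+\beta]^1$ and $x_2+\beta$ are congruent modulo $V_1$. By Equation 4, the first child, the second child and the transition contribute respectively
$$\begin{aligned}
&q(x_1+x_2+\beta)-q(\alpha_1+x_2+\beta),\\
&q(\alpha_1+x_2+\beta)-q(\alpha_1+\alpha_2+\beta),\\
&q(\alpha_1+\alpha_2+\beta)-q(\alpha+\beta).
\end{aligned}$$
The sum telescopes, which proves the invariant.

At the root $r$, the separator has cost 0, so there is a single coset on each side. We represent both by $0$. Then $\kappa_r[0,0]$ is a functional encoding of $\mu$.

All the nodes $\kappa_v[\alpha,\beta]$ of a given $v$ mention the same variables, so the circuit is in sDNNF. The terms $M_\theta$ make it deterministic. If these terms are written as chains in a fixed order, the circuit is structured by $T$ with the transition variables of $v$ attached at $v$. Finally, each of the $2n-1$ nodes of $T$ has at most $2K^3$ transitions, and each transition needs $\mathcal O(K^3)$ edges. □

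This completes the proof of Theorem 2.

**Corollary 10.** *If $\mu$ has a weighted encoding or a $(\min,+)$ circuit of size $s$, then it has a functional encoding in structured sd-DNNF of size $s^{\mathcal O(1)}$. Given the latter, $s^{\mathcal O(1)}$ arithmetic operations suffice to compute the minimum of $\ell_\mu$, its maximum, and the sum of $e^{-\ell_\mu}$, over the extensions of any partial instance. In particular, $\mathtt{Enum}(\ell_\mu)$ has delay $s^{\mathcal O(1)}$.*

*Proof.* We have $s\geqslant n$, and $\omega(\mu)=\mathcal O(\log s)$ by Proposition 6 or Corollary 7. Apply Proposition 9 to an optimal vtree. Models are in bijection with labelsets, so the three quantities are obtained by evaluating the sd-DNNF in the corresponding semirings [Kimmig et al., 2017]. □

### 6.3 ENUMERATION FROM THE VTREE ALONE

For binary matrices, which are the case considered by Najjar et al. [2026] and Ledaguenel et al. [2026], enumeration does not require computing the separators.

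**Proposition 11.** *Given a binary matrix $\mu$ and a vtree $T$, $\mathtt{Enum}(\ell_\mu)$ can be solved with delay $n^{\mathcal O(1)}2^{\mathcal O(\omega(\mu,T))}$ and no preprocessing.*

*Proof.* It suffices to solve $\mathtt{Min}(\ell_\mu)$ within this time. For $x\in\{0,1\}^{A_v}$, let $\chi_x$ be the vector indexed by $(y,k)\in\{0,1\}^{B_v}\times\{0,\dots,n^2\}$ whose entry is 1 if $\langle x,y\rangle=k$ and 0 otherwise.

The cosets of $U_v$ and $V_v$ cut the matrix with rows $\chi_x$ into at most $K$ blocks. In the block with representatives $(\alpha,\beta)$, we have $\langle x,y\rangle=\langle x,\beta\rangle+\langle\alpha,y-\beta\rangle$, so a row depends only on $\langle x,\beta\rangle$. The matrix thus has rank at most $(n^2+1)K$.

The dot product of $\chi_x$ and $\chi_{x'}$ counts the vectors $y$ with $\langle x-x',y\rangle=0$. This equation has integer coefficients of magnitude at most $n$, so dynamic programming counts its solutions in polynomial time. Linear independence of the vectors $\chi_x$ can therefore be tested on their Gram matrix.

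We compute a list of instances at each node, from the leaves up. The candidates at a leaf are the values allowed by the partial instance. The candidates at an internal node are the sums of one instance from each child list. We scan them by increasing value of $\sum_{i\in A_v}f(a_i,x_i)+q(x)$, and keep $x$ if $\chi_x$ is independent of the vectors already kept.

Suppose that $x$ is discarded, and let $y\in\{0,1\}^{B_v}$. Some earlier kept instance $x'$ has a non-zero entry at $(y,\langle x,y\rangle)$, so $\ell_\mu(a,x'+y)\leqslant\ell_\mu(a,x+y)$. By induction, replacing the two halves of an instance one after the other, each list contains an optimal completion of every $y$. The root list thus contains an optimum. All lists have length at most $(n^2+1)K$, which gives the time bound. □

## 7 SPARSE AND DENSE INTERACTIONS

Let $G$ be the graph of non-zero entries of $\mu$, assumed to have an edge, and let $\mathrm{tw}(G)$ be its treewidth. Let $\mathrm{rw}(\mu)$ be the real rank-width, obtained by replacing $c(A,B)$ in Definition 3 by the rank of the submatrix $\mu[A,B]$. The next lemma adapts an argument of Odlyzko [1988].

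**Lemma 12.** *Let $\mu[I,J]$ be a non-singular $k\times k$ submatrix of $\mu[A,B]$. Suppose that the rows indexed by $I$ and the columns indexed by $J$ each occur at least $m$ times in $\mu[A,B]$. Then $c(A,B)\geqslant k\max(1,\frac12\log m)$. In particular, $\omega(\mu)\geqslant\mathrm{rw}(\mu)$.*

*Proof.* Take a separator $(U,V)$. Add $e_i-e_{i'}$ to $U$ whenever rows $i$ and $i'$ are equal, and do the same for $V$ with columns. The pair remains a separator and its cost does not increase.

Non-singularity gives $\dim(U\cap\mathbb R^I)+\dim(V\cap\mathbb R^J)\leqslant k$. Hence there are sets $I'\subseteq I$ and $J'\subseteq J$, with $|I'|+|J'|\geqslant k$, whose unit vectors are independent modulo $U$ and $V$ respectively.

Condition on all coordinates of $\xi_A$ except the copies of the rows in $I'$. The coset $\xi_A+U$ then determines, for each $i\in I'$, the number of ones among the copies of $i$. These numbers are independent binomial variables, each with largest probability at most $\min(\frac12,m^{-1/2})$. Therefore $H_A(U)\geqslant|I'|\max(1,\frac12\log m)$, and the same holds for $V$ and $J'$. □

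### 7.1 SPARSE INTERACTIONS

**Proposition 13.** *We always have $\omega(\mu)\leqslant\mathrm{tw}(G)+1$. Moreover:*

1. *If the non-zero entries $\mu_{ij}$ with $i<j$ are linearly independent over $\mathbb Q$, then $\omega(\mu)\geqslant(\mathrm{tw}(G)+1)/3$.*
2. *If $G$ is $d$-degenerate, then $\omega(\mu)\geqslant\mathrm{rw}(\mu)\geqslant(\mathrm{tw}(G)+1)/(12d)$.*

*Proof.* Let $\mathrm{mm}(A)$ be the size of a maximum matching between $A$ and $B=\bar A$. The width defined by this cut function lies between $(\mathrm{tw}(G)+1)/3$ and $\mathrm{tw}(G)+1$ [Vatshelle, 2012]. By Kőnig's theorem, the crossing edges have a vertex cover $C$ of size $\mathrm{mm}(A)$. The separator $(\mathbb R^{A\setminus C},\mathbb R^{B\setminus C})$ has cost $|C|$, which gives the upper bound.

For item 1, take any separator and replace $U$ and $V$ by the spans of their integer vectors. This does not change the cost. For integer vectors $u\in U$ and $v\in V$, the equation $\langle u,v\rangle=0$ forces $u_iv_j=0$ on each crossing edge $ij$. Hence each crossing edge has an endpoint at which all of $U$, or all of $V$, vanishes. The cosets determine the labels at these endpoints, so the cost is at least $\mathrm{mm}(A)$.

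For item 2, the endpoints of a crossing matching of size $k$ span at most $2dk$ edges, of which $k$ belong to the matching. By Turán's theorem, the matching contains an induced matching of size at least $k/(4d)$. This gives a non-singular diagonal submatrix. □

We can now assess the two encodings of Ledaguenel et al. [2026] for a binary matrix. The sparse one compiles the formula $F^\mu=\bigwedge_{ij\in G}(Z_{ij}\Leftrightarrow Y_i\wedge Y_j)$. The dense one compiles the same formula for the complement of $G$, with an overhead of $\mathcal O(n^2)$.

**Corollary 14.** *For fixed $d$, the sparse encoding can be compiled to size $s(\mu)^{\mathcal O(1)}$ when $G$ is $d$-degenerate, and so can the dense encoding when the complement of $G$ is $d$-degenerate. For $G=K_{n/2,n/2}$, both formulas need size $2^{\Omega(n)}$, whereas $s(\mu)=n^{\mathcal O(1)}$.*

*Proof.* The formula $F^\mu$ has an sDNNF of size $n^{\mathcal O(1)}2^{\mathcal O(\mathrm{tw}(G))}$ [Darwiche, 2001]. The first claim follows from item 2 and Theorem 2. So does the second, because complementing a graph changes the rank of each cut by at most 1.

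By changing the weights, an sDNNF for $F^\mu$ encodes any couplings on $G$. By item 1, its size is $2^{\Omega(\mathrm{tw}(G))}$. Both $K_{n/2,n/2}$ and its complement have treewidth $\Omega(n)$. On the other hand, Example 1 applied to the indicator vectors of the two sides gives $\omega(\mu)=\mathcal O(\log n)$. □

### 7.2 DENSE INTERACTIONS

Duplicating a label means adding a non-adjacent vertex with the same neighbors.

**Proposition 15.** *Every binary matrix satisfies $\mathrm{rw}(\mu)\leqslant\omega(\mu)\leqslant\mathrm{rw}(\mu)\log n$. A class of binary matrices closed under duplication has encodings of polynomial size if and only if it has bounded clique-width.*

*Proof.* For a cut of rank $r$, take $U=\mathbb R^A$ and $V=\ker\mu[A,B]$. The coset of $y$ is determined by its products with $r$ rows, each of which lies in $\{0,\dots,n-1\}$. The cost is thus at most $r\log n$.

Clique-width is bounded if and only if real rank-width is [Oum et al., 2014], so sufficiency follows from Theorem 2.

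For necessity, let $G$ in the class have real rank-width $r\geqslant11$. By Oum and Seymour [2006, Theorem 5.2], there is a set $W$ of $r-1$ vertices such that every cut $(A,B)$ of $G$ has rank at least $\min(|A\cap W|,|B\cap W|)$. Replace every vertex of $G$ by $m\geqslant6$ copies and take any vtree of the new graph. One of its cuts leaves at least a third of the copies of $W$ on each side. For each side, at least $|W|/5$ vertices of $W$ then have at least $m/6$ copies on that side.

We can therefore assign each vertex of $G$ to a side holding at least $m/6$ of its copies, so that both sides receive at least $k=\lfloor|W|/10\rfloor$ vertices of $W$. This cut of $G$ has rank at least $k$. By Lemma 12, the new graph has coset-width at least $\frac k2\log\frac m6$. Letting $m$ grow, Theorem 2 gives matrices in the class with $s(\mu)\geqslant n^{\Omega(r)}$. Hence no polynomial bound holds when $r$ is unbounded. □

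**Remark 1.** The equivalence with structured circuits fails for interactions of order three, by a classical switching construction. Let $q'$ and $q''$ count the horizontal and the vertical edges of the $p\times p$ grid whose endpoints are both positive. Consider the cubic term $y_0q'+(1-y_0)q''$. Branching on $y_0$ gives an encoding of polynomial size, since both graphs are unions of paths.

A structured encoding, however, yields encodings of $q'$ and $q''$ in which all certificates induce the same vtree. The grid is 2-degenerate and has treewidth $p$. By Proposition 13 and subadditivity of rank, one of the two matrices has a cut of rank at least $p/48$ in that vtree. The proof of Proposition 6 then gives size $2^{\Omega(p)}$.

## 8 CONCLUSION

Coset-width determines, up to a polynomial, the cost of compiling any matrix of pairwise interactions. Auxiliary variables, non-determinism and the freedom to use several vtrees bring at most a polynomial gain over one explicit construction. The signs of the couplings cannot make minimization much cheaper than maximization either, since $\omega(-\mu)=\omega(\mu)$.

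The main open problem is to find a vtree of width $\mathcal O(\omega(\mu)+\log n)$ in time $s(\mu)^{\mathcal O(1)}$. For binary matrices, the approximation algorithm of Oum and Seymour [2006], applied to real rank and combined with Proposition 11, only gives time and delay $s(\mu)^{\mathcal O(\log n)}$. The exponents in Theorem 2 are large, and we did not try to optimize them. It would also be useful to extend the characterization to losses that combine interactions with hard constraints.

## A PROOF OF LEMMA 1

Let $w_1,\dots,w_m$ be the images in $\mathbb R^A/U$ of the unit vectors. Then $N=N_A(U)$ is their number of subset sums, and $\rho=\rho_A(U)$ is the largest probability of a value of a uniformly random subset sum. We must prove $N\leqslant\rho^{-20}$. We may discard the zero vectors. The others generate a free abelian group, so we may assume that $w_i\in\mathbb Z^d\setminus\{0\}$.

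### A.1 A RANDOM WALK

For $t\in[0,\infty)^m$, let $\zeta_1,\dots,\zeta_m$ be independent, where $\zeta_i$ is the difference of two independent Poisson variables of mean $t_i/2$. Let $p_t$ be the law of $\sum_i\zeta_iw_i$. It is symmetric and satisfies $p_{t+t'}=p_t*p_{t'}$. With $\theta$ uniform on $[0,2\pi]^d$,
$$p_t(g)=\mathbb E_\theta\Big[\cos(\theta\cdot g)\,e^{-\sum_it_i(1-\cos(\theta\cdot w_i))}\Big]. \tag{5}$$
Let $\Phi(t)=-\ln p_t(0)$. Differentiating Equation 5 gives
$$\Phi_i(t):=\frac{\partial\Phi}{\partial t_i}=1-\frac{p_t(w_i)}{p_t(0)}\in(0,1],$$
with $\Phi(0)=0$ and $\Phi_i(0)=1$.

We use the following inequality, valid for $p=p_t$ and all $g,h\in\mathbb Z^d$:
$$p(g)^2p(h)^2\leqslant p(0)^2\,p(g+h)\,p(g-h). \tag{6}$$
Regev and Stephens-Davidowitz [2017] prove it when $p$ is the image of the Gaussian weight of a lattice under a homomorphism. Price [2017, Theorem 3.8] shows that, in a finite abelian group, the law of $\sum_i\zeta_iw_i$ is a limit of such images up to normalization. Reducing $\mathbb Z^d$ modulo $M$ and letting $M\to\infty$ gives Equation 6.

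**Lemma 16.** *Each $\Phi_i$ is non-increasing in every coordinate of $t$. If $\Phi_i(t)\leqslant\frac14$, then $\Phi_i(2^kt)\leqslant2^{1-k}\Phi_i(t)$ for all integers $k\geqslant0$.*

*Proof.* By Equation 6 and the AM–GM inequality,
$$\frac{\partial\Phi_i}{\partial t_j}=\frac{p(w_i)p(w_j)}{p(0)^2}-\frac{p(w_i+w_j)+p(w_i-w_j)}{2p(0)}\leqslant0.$$

For the second claim, let $w=w_i$ and $\lambda=\ln(p(0)/p(w))=-\ln(1-\Phi_i(t))$. The support of $p$ is a subgroup containing $w$, and the sums below range over it. Let $L(g)=\ln(p(g+w)/p(g))$. Equation 6 reads $L(g-w)-L(g)\leqslant2\lambda$.

We also have $L(g)\leqslant p(g+w)/p(g)$ and $L(g-w)\geqslant-p(g-w)/p(g)$. These three bounds show that $\sum_gp(g)^2L(g)$ and $\sum_gp(g)^2L(g-w)$ converge absolutely. Using $(u-v)^2\leqslant\frac12(u^2-v^2)\ln(u/v)$ for $u,v>0$, we obtain
$$\begin{aligned}
2\big(p_{2t}(0)-p_{2t}(w)\big)&=\sum_g\big(p(g+w)-p(g)\big)^2\\
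&\leqslant\tfrac12\sum_g\big(p(g+w)^2-p(g)^2\big)L(g)\\
&=\tfrac12\sum_gp(g)^2\big(L(g-w)-L(g)\big)\;\leqslant\;\lambda\,p_{2t}(0).
\end{aligned}$$
Hence $\Phi_i(2t)\leqslant\frac\lambda2\leqslant\frac{\Phi_i(t)}{2(1-\Phi_i(t))}$, that is, $\frac1{\Phi_i(2t)}-2\geqslant2\big(\frac1{\Phi_i(t)}-2\big)$. Monotonicity lets us iterate, which gives
$$\frac1{\Phi_i(2^kt)}\geqslant2^k\Big(\frac1{\Phi_i(t)}-2\Big)\geqslant\frac{2^{k-1}}{\Phi_i(t)}.\qquad□$$

### A.2 CHOOSING THE RATES

**Lemma 17.** *There is a vector $t^*$ with positive entries such that $\Phi(t^*)+\sum_i1/t^*_i\leqslant5\,\Phi(\mathbf 1)$.*

*Proof.* Let $S_{-1}=[m]$. For $j\geqslant0$, we obtain $S_j$ from $S_{j-1}$ by repeatedly removing from the current set $S$ an index $i$ with $\Phi_i(2^{-j}\mathbf 1_S)>\frac14$, until there is none. Since $\Phi_i(0)=1$, the set $S_j$ is empty for large $j$. Define
$$P=\sum_{j\geqslant0}2^{-j}|S_{j-1}\setminus S_j|,\qquad \Delta_j=2^{-j}\sum_{i\in S_j}\Phi_i(2^{-j}\mathbf 1_{S_j}).$$

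Decrease $t$ from $\mathbf 1$ to $0$ in stages. At stage $j$, first set the removed coordinates to zero one by one, then halve the remaining ones. By monotonicity of the $\Phi_i$, each removal decreases $\Phi$ by at least $2^{-j}/4$, and the halving decreases it by at least $\Delta_j/2$. Therefore
$$\Phi(\mathbf 1)\geqslant\tfrac14P+\tfrac12\sum_j\Delta_j. \tag{7}$$

Now increase $t$ along the sequence $t^{(j)}=\mathbf 1+\sum_{0\leqslant l<j}2^l\mathbf 1_{S_l}$, and let $t^*$ be its final value. We have $t^*_i=2^j$ on $S_{j-1}\setminus S_j$, so $\sum_i1/t^*_i=P$. Since $t^{(j)}\geqslant2^j\mathbf 1_{S_j}$, Lemma 16 with $k=2j$ gives
$$\Phi(t^{(j+1)})-\Phi(t^{(j)})\leqslant2^j\sum_{i\in S_j}\Phi_i(2^j\mathbf 1_{S_j})\leqslant2\Delta_j.$$
Thus $\Phi(t^*)+P\leqslant\Phi(\mathbf 1)+2\sum_j\Delta_j+P$, and Equation 7 concludes. □

### A.3 COUNTING SUBSET SUMS

*Proof of Lemma 1.* Let $\gamma=\prod_i\gamma_i$ be the law of $\zeta$ on $\mathbb Z^m$ for the rates $t^*$. The Poisson recurrence gives $\gamma_i(1)=\frac{t^*_i}2(\gamma_i(0)-\gamma_i(2))$. Moreover $\gamma_i(0)\gamma_i(2)\leqslant\gamma_i(1)^2$, because $\gamma_i$ is a convolution of log-concave sequences. The ratio $r_i=\gamma_i(1)/\gamma_i(0)\leqslant1$ therefore satisfies
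$$\ln\frac1{r_i}\leqslant\frac12\Big(\frac1{r_i}-r_i\Big)\leqslant\frac1{t^*_i}.$$

Let $\Lambda=\{z\in\mathbb Z^m\mid\sum_iz_iw_i=0\}$ and let $x\in\{0,1\}^m$. Equation 6 also applies to $\gamma$, by taking unit vectors as steps. With symmetry and the AM–GM inequality, it gives
$$p_{t^*}\Big(\sum_ix_iw_i\Big)=\sum_{z\in\Lambda}\frac{\gamma(z+x)+\gamma(z-x)}2\geqslant\frac{\gamma(x)}{\gamma(0)}\sum_{z\in\Lambda}\gamma(z)\geqslant e^{-\sum_i1/t^*_i-\Phi(t^*)}.$$
By Lemma 17, every subset sum has probability at least $e^{-5\Phi(\mathbf 1)}$ under $p_{t^*}$. Hence $\ln N\leqslant5\Phi(\mathbf 1)$. By Lemma 16, $\Phi$ is concave along rays from the origin, so $\ln N\leqslant20\,\Phi(\mathbf 1/4)$.

Finally, $|\cos(u/2)|\leqslant e^{-(1-\cos u)/4}$ for all real $u$. Fourier inversion and Equation 5 give
$$\rho\leqslant\mathbb E_\theta\prod_i\Big|\cos\frac{\theta\cdot w_i}2\Big|\leqslant p_{\mathbf 1/4}(0)=e^{-\Phi(\mathbf 1/4)}.$$
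Therefore $N\leqslant\rho^{-20}$. □
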